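# Minimum Commodity Networks for Arc-Based Relaxations of Continuous-Time Service Network Design

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dynamic discretization discovery solves the *continuous-time service network design problem* through relaxations on small time-expanded networks. For a given discretization of time on the arcs, Helber (2026) determined the smallest node discretization that forbids every impossible transfer between two consecutive arcs. A commodity can then still follow a longer sequence of arc intervals that it cannot schedule. We extend Helber's theorem to every monotone rule for propagating optimistic arrival times, including the rule that excludes all such sequences. Among all networks representing the same sequences, ours has the fewest nodes at every terminal and the fewest copies of every timed arc. For the strongest rule this network can be exponentially large, but we construct it in time polynomial in the input and output. We also obtain its bound with smaller models. A commodity with $N$ timed arcs on a fixed path of $p\ge2$ arcs has an ideal formulation of size $O(N\log p)$. For arbitrary routes, a mixed-integer program within a constant factor of the size of Helber's suffices. On a family of instances with $O(n)$ arcs, this program is tight at size $O(n)$, while a tight relaxation that enforces timing only through networks and total travel times needs $2^n$ timed arcs.

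**Keywords:** service network design, dynamic discretization discovery, time-expanded networks, extended formulations

## 1 Introduction

A freight carrier saves vehicles when shipments that use the same connection leave together. The continuous-time service network design problem asks for routes and dispatch times that exploit these savings and meet all deadlines. The leading exact method is dynamic discretization discovery (Boland et al. 2017). It alternates between solving a relaxation with a coarse representation of time and refining that representation.

In the relaxation of Helber (2026), every arc has its own partition of time into intervals. Commodities that choose the same interval may share vehicles, and each commodity moves through its own time-expanded network. Helber's Theorem 1 describes how to select the nodes of this network. It gives a *strict* node discretization, which forbids every impossible transfer between two consecutive arc intervals, with the minimum number of node intervals.

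That theorem has two restrictions. First, strictness concerns only consecutive arcs. A commodity may enter an arc at the end of an interval and leave as if it had entered at the beginning, and no node discretization prevents this. Second, minimality is established only among partitions of the node time windows. We remove both restrictions and make the following contributions:

- For a given arc discretization and any monotone, optimistic timing rule, we describe a network representing exactly the sequences that the rule admits. Among all such networks, it simultaneously minimizes the number of nodes at each terminal and the number of copies of each timed arc (Theorem 1). Helber's theorem is the case of one particular rule. Another rule gives the strongest bound obtainable by restricting the sequences of each commodity separately. We construct its network in time polynomial in the input and output (Theorem 2).

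- For a commodity with $N$ timed arcs on a fixed path of $p\ge2$ arcs, we describe the convex hull of its schedulable sequences with $O(N\log p)$ variables and constraints. Networks can require $\Omega(Np)$ arcs (Theorem 3). For arbitrary routes, a constant-factor extension of Helber's integer program attains the strongest bound, though it need not be ideal (Proposition 2).

- Helber showed that a tight bound can need quadratically many timed arcs in earlier relaxations and only linearly many in the arc-based one. Our networks achieve the same separation over the arc-based relaxation, and this ratio is best possible in terms of the number of commodities (Theorem 4). Our integer program achieves an exponential separation over every relaxation that enforces timing only through networks and total travel times (Theorem 5).

Section 2 discusses earlier work and Section 3 states the problem. Section 4 develops the relaxation, and Section 5 compares its size with that of other relaxations. Section 6 concludes. The results are theoretical, and we make no claim about solver running times.

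## 2 Related Work

Boland et al. (2017) discretize time at nodes. Marshall et al. (2021) interpret timed nodes as intervals, and Van Dyk and Koenemann (2024) give different discretizations to certain groups of outgoing arcs. Helber (2026) generalizes these constructions. We use Helber's arc intervals and cost model, and our formula for cutting node windows is Helber's formula applied to different sets of times. Shu et al. (2025) introduce too-long paths to guide refinement. Wüllner and Helber (2026) and Helber et al. (2026) seek smallest arc discretizations that fix given conflicts. They optimize the shared intervals, whereas we optimize the commodity models for given intervals.

Several of our tools come from other areas. Merging states with equal continuations is standard for decision diagrams (Bergman et al. 2016) and has recently been applied to crew scheduling networks (arXiv:2612.34853). Our lower bounds use the fooling-set argument for nondeterministic automata (Birget 1992). The recursion in Section 4.3 adapts the interval technique of Behle (2008) and Abío et al. (2012) for a single linear inequality. The exponential example uses the familiar mechanism that makes decision diagrams for threshold functions large (see Hosaka et al. 1997).

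The fixed-path formulation starts from an order polytope (Stanley 1986), as do formulations for staircase compatibility (Bärmann et al. 2018). We sparsify it with the divide-and-conquer construction known from Manhattan networks (Gudmundsson et al. 2007). Continuous dispatch times on arcs are a known device in routing (Maffioli and Sciomachen 1997), and service network design also has formulations without time expansion (Hewitt and Lehuédé 2023). Here, continuous times strengthen the interval relaxation without adding integer variables.

## 3 Problem Description

All time intervals consist of integers, and $[n]=\{1,\dots,n\}$. We consider the variant with restricted routes of Van Dyk and Koenemann (2024).

An instance has a directed *flat-network* $\mathcal G=(\mathcal V,\mathcal A)$, whose nodes are terminals, and a set of commodities $\mathcal K$. Arc $a$ has an integer transit time $\tau_a\ge1$, a vehicle capacity $u_a>0$, and a cost $f_a\ge0$ per vehicle. Commodity $k$ has a quantity $q^k>0$, a subnetwork $\mathcal G^k=(\mathcal V^k,\mathcal A^k)$, and flow costs $c_a^k\ge0$. It is released at $o^k$ at the integer time $r^k$ and is due at $d^k\ne o^k$ at the integer time $\ell^k$.

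A feasible solution gives each commodity a simple $o^k$-$d^k$-path $a_1,\dots,a_m$ in $\mathcal G^k$ and dispatch times satisfying
$$
r^k\le t_1,\qquad t_i+\tau_{a_i}\le t_{i+1}\quad(i<m),\qquad t_m+\tau_{a_m}\le\ell^k .
$$
In addition to the flow costs, a total quantity $q$ dispatched on $a$ at one time costs $f_a\lceil q/u_a\rceil$. We denote the optimal value by $z^*$.

With distances taken in $\mathcal G^k$ with respect to $\tau$, let
$$
\underline t_{kv}=r^k+\operatorname{dist}(o^k,v),\qquad \bar t_{kv}=\ell^k-\operatorname{dist}(v,d^k).
$$
The *window* of terminal $v$ is $W_{kv}=[\underline t_{kv},\bar t_{kv}]$. The *dispatch window* of $a=(u,v)$ is $[\underline t_{ku},\bar t_{kv}-\tau_a]$. We assume that all these windows are nonempty, since other terminals and arcs can be deleted from $\mathcal G^k$. We omit the index $k$ when the commodity is fixed.

### 3.1 Running Example

One commodity travels along $v_1,v_2,v_3,v_4$ with unit transit times, release time $1$, and deadline $5$. Its dispatch windows are $[1,2]$, $[2,3]$, and $[3,4]$. If it leaves $v_1$ at time $2$, it cannot leave $v_3$ before time $4$.

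## 4 Dynamic Discretization Discovery

We first define the relaxed problem and determine its minimum networks. We then show how to construct these networks, how to replace them by smaller formulations, and how to refine the discretization.

### 4.1 Relaxed Problem

An *arc discretization* $\mathcal T$ gives each arc $a$ a partition $\mathcal T_a$ of the time horizon into intervals. It *cuts $a$ at $t$* if no interval of $\mathcal T_a$ contains both $t-1$ and $t$.

A *leg* of commodity $k$ is a timed arc $b=(a,I)$, with $a\in\mathcal A^k$ and $I\in\mathcal T_a$, such that $I$ meets the dispatch window of $a$. We write $[\alpha_b,\beta_b]$ for this intersection, which depends on $k$, and set $\tau_b=\tau_a$. For $a=(u,v)$, the triangle inequality gives
$$
[\alpha_b,\beta_b]\subseteq W_u,\qquad[\alpha_b+\tau_b,\beta_b+\tau_b]\subseteq W_v .
$$
Let $B_a$ be the set of legs of the commodity on $a$, and let $N$ be its total number of legs.

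**Definition 1** (Itinerary)**.** *An itinerary is a sequence of legs $b_1,\dots,b_m$ whose arcs form an $o$-$d$-walk. It is simple if this walk is a simple path. It is pairwise consistent if $\alpha_{b_i}+\tau_{b_i}\le\beta_{b_{i+1}}$ for all $i<m$. It is realizable if there are times $t_i\in[\alpha_{b_i},\beta_{b_i}]$ with $t_i+\tau_{b_i}\le t_{i+1}$ for all $i<m$.*

A relaxed solution selects one itinerary per commodity. If $x_b^k$ counts how often $k$ uses $b$, its cost is
$$
\sum_{a\in\mathcal A}\sum_{I\in\mathcal T_a}\left(\sum_{k}c_a^kx^k_{(a,I)}+f_a\left\lceil\frac{\sum_kq^kx^k_{(a,I)}}{u_a}\right\rceil\right).\tag{1}
$$
Let $z_{\mathrm P}(\mathcal T)$ be the minimum cost over pairwise consistent itineraries, and $z_{\mathrm R}(\mathcal T)$ the minimum over realizable ones. A feasible solution of the original problem *induces* itineraries through the intervals that contain its dispatch times.

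**Proposition 1.** *We have $z_{\mathrm P}(\mathcal T)\le z_{\mathrm R}(\mathcal T)\le z^*$, and $z_{\mathrm R}(\mathcal T)$ is attained by simple itineraries. Suppose that each commodity independently selects from a set of itineraries containing all those induced by feasible solutions. Then the minimum of (1) is at most $z_{\mathrm R}(\mathcal T)$.*

*Proof.* Realizable itineraries are pairwise consistent, which gives the first inequality. Induced itineraries are realizable, and pooling the dispatches in an interval does not increase the number of vehicles. This gives the second.

Deleting a closed subwalk preserves realizability, because the commodity can wait instead. It does not increase (1), so simple itineraries suffice. Finally, any collection of simple realizable itineraries is induced by a feasible solution, namely the one given by their realizing times. Thus the sets in the statement contain all simple realizable itineraries. □

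So $z_{\mathrm R}(\mathcal T)$ is the best bound available from restrictions on individual itineraries. In particular, realizability implies the usual *travel-time inequality* $\sum_b\tau_bx_b\le\ell-r$.

**Definition 2** (Commodity network)**.** *A commodity network is a finite directed multigraph whose nodes are copies of terminals. It has a source, which is a copy of $o$, and a sink, which is a copy of $d$. A transport arc is labeled with a leg on some arc $(u,v)$ and leads from a copy of $u$ to a copy of $v$. A holding arc is unlabeled and joins copies of the same terminal. The network represents the label sequences of its source-sink walks.*

The nodes need not correspond to time intervals, and a leg may have several copies.

Helber's networks are the following special case. Each window $W_v$ is partitioned into intervals, and holding arcs lead from each interval to the next. Each leg $b$ has one copy, from the node interval containing $\beta_b$ to the one containing $\alpha_b+\tau_b$. Every pairwise consistent itinerary is therefore represented. The partitions are *strict* if they permit only pairwise consistent transfers, and the resulting bound is then $z_{\mathrm P}(\mathcal T)$.

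For $E,L\subseteq W_v$, write
$$
C(E,L)=\{\min\{e\in E: e>s\}: s\in L\},\tag{2}
$$
where empty minima are omitted. Take $E=\{\alpha_b+\tau_b:b\text{ enters }v\}$ and $L=\{\beta_b:b\text{ leaves }v\}$. Theorem 1 of Helber (2026) states that cutting $W_v$ at $C(E,L)$ gives a strict partition with the fewest intervals.

In the running example, cut the first arc at $2$ and the third at $4$. The itinerary with dispatch ranges $\{2\},[2,3],\{3\}$ is pairwise consistent but not realizable. It survives every node discretization.

### 4.2 Selecting the Commodity Networks

Both notions of consistency can be checked by propagating an arrival time. For a leg $b$ from $u$ to $v$ and $t\in W_u$ with $t\le\beta_b$, set
$$
\varphi^{\mathrm P}_b(t)=\alpha_b+\tau_b,\qquad\varphi^{\mathrm R}_b(t)=\max\{t,\alpha_b\}+\tau_b .
$$
Both values are $\infty$ for $t>\beta_b$.

**Definition 3** (Timing rule)**.** *A timing rule $\varphi$ assigns to each leg $b$ from $u$ to $v$ a nondecreasing map $\varphi_b:W_u\to W_v\cup\{\infty\}$ that is optimistic, meaning $\varphi_b\le\varphi_b^{\mathrm R}$. We set $\varphi_b(\infty)=\infty$. For a sequence $P$ of legs along a walk, $\varphi_P$ applies their maps in order. An itinerary $P$ is admitted if $\varphi_P(r)<\infty$.*

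The rule $\varphi^{\mathrm P}$ admits exactly the pairwise consistent itineraries. The rule $\varphi^{\mathrm R}$ dispatches as early as possible, so it admits exactly the realizable ones. Intermediate rules arise, for example, by rounding the $t$ inside the maximum down to a grid chosen for the commodity.

A *prefix at $v$* is a sequence $P$ of legs along an $o$-$v$-walk for which $e(P)=\varphi_P(r)$ is finite. A *suffix at $v$* is a sequence $Q$ along a $v$-$d$-walk for which
$$
s(Q)=\max\{t\in W_v:\varphi_Q(t)<\infty\}
$$
exists. The empty sequence is a prefix at $o$ and a suffix at $d$. Let $E_v$ and $L_v$ be the sets of values $e(P)$ and $s(Q)$ at $v$.

**Lemma 1.** *For a prefix $P$ and a suffix $Q$ at $v$, the itinerary $PQ$ is admitted if and only if $e(P)\le s(Q)$. Moreover, $\underline t_v\in E_v$ and $\bar t_v\in L_v$.*

*Proof.* The first claim follows from the monotonicity of $\varphi_Q$.

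On each arc $(u,w)$ of a shortest $o$-$v$-path, select the leg $b$ containing $\underline t_u$. Then $\varphi_b(\underline t_u)\le\underline t_u+\tau_b=\underline t_w$, and equality holds because the value lies in $W_w$. These legs form a prefix with value $\underline t_v$.

On each arc $(u,w)$ of a shortest $v$-$d$-path, select the leg containing $\bar t_u=\bar t_w-\tau_{(u,w)}$. Its map is finite on all of $W_u$. These legs form a suffix with value $\bar t_v$. □

We now define a network $G_\varphi$. Cut each window $W_v$ at $C(E_v,L_v)$ and call the resulting intervals *cells*. Cells are ordered by time. We write $\langle t\rangle$ for the cell containing $t$ and set $\langle\infty\rangle=\infty$, which is later than every cell. For a leg $b$ and a cell $J$ at its tail, let
$$
F_b(J)=\langle\varphi_b(\min J)\rangle .
$$
The nodes of $G_\varphi$ are the cells, with a holding arc from each cell to the next one at the same terminal. For each leg $b$ and each cell $J'$ in the image of $F_b$, one copy of $b$ leads from the last cell of $F_b^{-1}(J')$ to $J'$. The source is the first cell at $o$, and the sink is the last cell at $d$.

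**Theorem 1.** *For every arc discretization, commodity, and timing rule $\varphi$, the network $G_\varphi$ represents exactly the admitted itineraries. Every commodity network representing exactly these itineraries has*

1. *at least as many copies of each terminal as $G_\varphi$,*
2. *at least as many copies of each leg as $G_\varphi$, and*
3. *at least half as many arcs as $G_\varphi$, holding arcs included.*

*Proof.* We begin with three properties of cells.

**(A)** *Every cell $J$ at $v$ satisfies $\min J\in E_v$ and $J\cap L_v\ne\emptyset$.*

The first assertion follows from (2) and Lemma 1. The last cell contains $\bar t_v\in L_v$. Any other cell $J$ is followed by a cut $c=\min\{e\in E_v:e>s\}$ with $s\in L_v$. Since $\min J\in E_v$ and $\min J<c$, we have $\min J\le s<c$. Thus $s\in J$.

**(B)** *For $e\in E_v$ and $s\in L_v$, we have $e\le s$ if and only if $\langle e\rangle\le\langle s\rangle$.*

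The forward implication is immediate. If $e>s$, then (2) contains a cut in $(s,e]$, so $\langle e\rangle>\langle s\rangle$.

**(C)** *For a leg $b$ from $u$ to $v$ and $e\in E_u$, we have $\langle\varphi_b(e)\rangle=F_b(\langle e\rangle)$.*

Let $e_0=\min\langle e\rangle\in E_u$. If $\varphi_b(e_0)=\infty$, the claim follows from monotonicity. Otherwise $\varphi_b(e_0)\in E_v$. By (A), there is a suffix $Q$ with $s(Q)\in F_b(\langle e\rangle)$, and (B) gives $\varphi_b(e_0)\le s(Q)$. Thus $bQ$ is a suffix with $e_0\le s(bQ)$. Since $e$ and $e_0$ share a cell, (B) also gives $e\le s(bQ)$. Hence
$$
\varphi_b(e_0)\le\varphi_b(e)\le s(Q),
$$
and both outer values lie in $F_b(\langle e\rangle)$.

*Represented itineraries.* Let $P$ be a sequence of legs along an $o$-$v$-walk. We claim that walks from the source with labels $P$ reach exactly the cells $J\ge\langle\varphi_P(r)\rangle$ at $v$. This holds for the empty sequence.

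Suppose that it holds for $P$, and append a leg $b$. If $\varphi_P(r)=\infty$, no cell is reached. Otherwise let $J_0=\langle e(P)\rangle$. The copy of $b$ with head $J'$ can be used exactly when $J'=F_b(J)$ for some $J\ge J_0$. As $F_b$ is nondecreasing, the earliest such head is $F_b(J_0)$, and there is none if $F_b(J_0)=\infty$. Holding arcs reach all later cells, so (C) completes the induction. In particular, an itinerary reaches the sink exactly when it is admitted.

*Copies of a terminal.* Let $G'$ represent exactly the admitted itineraries, and let $J_1<\dots<J_m$ be the cells at $v$. By (A), choose a prefix $P_j$ and a suffix $Q_j$ with values in $J_j$. By (B) and Lemma 1, $P_jQ_i$ is admitted exactly when $j\le i$.

For each $j$, fix a source-sink walk in $G'$ with labels $P_jQ_j$ and mark the copy of $v$ that it reaches after $P_j$. If the marks for $i<j$ coincided, joining the two walks there would represent $P_jQ_i$. This itinerary is not admitted, so $G'$ has at least $m$ copies of $v$.

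*Copies of a leg.* Let $J_1'<\dots<J'_m$ be the cells in the image of $F_b$. By (A), choose prefixes $P_j$ with $\varphi_b(e(P_j))\in J_j'$ and suffixes $Q_j$ with $s(Q_j)\in J_j'$. Then $P_jbQ_i$ is admitted exactly when $j\le i$. In a source-sink walk of $G'$ for $P_jbQ_j$, mark the copy of $b$ that follows $P_j$. As before, the $m$ marks are distinct.

*All arcs.* Each holding arc of $G_\varphi$ enters a different cell $J$, which is not the first cell at its terminal. Thus $\min J$ is the value of a nonempty prefix. By (C), $J$ is the head of a copy of that prefix's last leg. So $G_\varphi$ has no more holding arcs than transport arcs, and the third claim follows from the second. □

**Corollary 1.** *For $\varphi^{\mathrm P}$, the network $G_\varphi$ is the network of Theorem 1 in Helber (2026). That network therefore has the fewest copies of each terminal among all commodity networks representing the pairwise consistent itineraries.*

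*Proof.* Under $\varphi^{\mathrm P}$, a prefix ending in $b$ has value $\alpha_b+\tau_b$, and a suffix beginning with $b$ has value $\beta_b$. By Lemma 1, every leg ends some prefix and begins some suffix. Thus $E_v$ and $L_v$ are Helber's sets, with $\underline t_v$ and $\bar t_v$ added respectively. These additions do not change (2). Each $F_b$ has a single finite value, so the only copy of $b$ leads from $\langle\beta_b\rangle$ to $\langle\alpha_b+\tau_b\rangle$. □

We call the network for $\varphi^{\mathrm R}$ the *exact network*. In the running example, $E_{v_2}=L_{v_2}=\{2,3\}$ and $E_{v_3}=L_{v_3}=\{3,4\}$. The middle leg receives two copies, which share one capacity variable. The exact network has six transport arcs, one more than Helber's.

### 4.3 Constructing the Exact Network

The sets $E_v$ and $L_v$ can be much larger than the number of cells. We can build the exact network without listing them.

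**Theorem 2.** *Given the windows and the $N$ legs of a commodity, its exact network can be constructed with $O(nN\log n)$ arithmetic operations and comparisons, where $n$ is the number of nodes of that network.*

*Proof.* Define the *gap* of $t\in W_v$ as $(\lambda,\mu]$, where
$$
\lambda=\max\big(\{s\in L_v:s<t\}\cup\{\underline t_v-1\}\big),\qquad\mu=\min\{s\in L_v:s\ge t\}.
$$
The gaps partition $W_v$, and times in the same gap permit the same suffixes. By (A) and (B), two elements of $E_v$ share a gap exactly when they share a cell. We call Algorithm 1 on $(o,r)$.

**Algorithm 1** Computing gaps

```
function Gap(v, t)
    if an interval stored at v contains t then return that interval
    λ ← min W_v − 1;  μ ← max W_v
    for all legs b from v to a terminal w do
        if t > β_b then
            λ ← max{λ, β_b}
        else
            (λ', μ'] ← Gap(w, max{t, α_b} + τ_b)
            μ ← min{μ, β_b, μ' − τ_b}
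            if λ' ≥ α_b + τ_b then λ ← max{λ, λ' − τ_b}
    store (λ, μ] at v and return it
```

Time arguments increase strictly along the recursion and stay in their windows, so the algorithm terminates. For correctness, observe that the suffixes beginning with a leg $b$ from $v$ to $w$ have the values
$$
\{\min\{\beta_b,s-\tau_b\}: s\in L_w,\ s\ge\alpha_b+\tau_b\}.\tag{3}
$$
The largest is $\beta_b$, because $\bar t_w\in L_w$. This settles the case $t>\beta_b$.

For $t\le\beta_b$, let $t'=\varphi^{\mathrm R}_b(t)$ have the gap $(\lambda',\mu']$. A value in (3) is at least $t$ exactly when $s\ge t'$, and the least such value is $\min\{\beta_b,\mu'-\tau_b\}$. Values below $t$ exist exactly when $\lambda'\ge\alpha_b+\tau_b$, and the largest is then $\lambda'-\tau_b$. The initial value $\mu=\bar t_v$ belongs to $L_v$ and accounts for the empty suffix. By induction on the order of return, every call returns the correct gap.

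Call an invocation an *expansion* if it finds no stored interval. Two expansions $(v,t)$ and $(v,t')$ with the same gap would have to be nested. Then $t'=\varphi^{\mathrm R}_P(t)$ for a nonempty closed sequence $P$. By Lemma 1, some suffix $Q$ is permitted from $t'$. Thus $PQ$ is permitted from $t$, and hence from $t'$. Repeating this shows that $P^jQ$ is permitted for every $j$, which contradicts positive transit times and the finite deadline. All time arguments at $v$ lie in $E_v$, so there are at most $n$ expansions.

By (C) and induction on the length of a prefix, every cell is expanded. The calls made by its expansion identify its images under all maps $F_b$. The order of the stored gaps is the order of the cells, so this determines the network. Each expansion makes at most $N$ calls, and each lookup takes $O(\log n)$ comparisons in a balanced search tree. □

### 4.4 Solving the Relaxed Problem

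Given commodity networks, the usual integer program routes one integral unit of flow through each network. Here $x_b^k$ is the total flow on the copies of $b$. For each $b=(a,I)$, the ceiling in (1) is replaced by an integer variable $y_b$ with $\sum_kq^kx_b^k\le u_ay_b$. With exact networks, this program computes $z_{\mathrm R}(\mathcal T)$.

By Theorem 1, a substantially smaller description of the realizable itineraries cannot be a commodity network. For fixed paths, there is a smaller linear description that is *ideal*, meaning that its projection is the convex hull of the vectors $x$ of realizable itineraries.

**Theorem 3.** *Let $\mathcal G^k$ be a path with $p\ge2$ arcs and $N$ legs. Its realizable itineraries have an ideal formulation with $O(N\log p)$ variables, constraints, and nonzero coefficients. In contrast, for all $p\ge2$ and $D\ge1$, there is such a commodity with $N=p+2D$ legs for which every network representing exactly the realizable itineraries has at least $p(D+1)$ transport arcs.*

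*Proof.* Let the arcs be $a_1,\dots,a_p$, and subtract $r+\sum_{j<i}\tau_{a_j}$ from all times on $a_i$. Every dispatch window becomes $[0,D]$, where $D=\ell-r-\sum_i\tau_{a_i}$. A schedule is now a sequence $0\le t_1\le\dots\le t_p\le D$.

Let $H_i$ be the set of left endpoints of the legs on $a_i$. For $h\in H_i$, introduce
$$
X_{i,h}=\sum_{b\in B_{a_i}:\ \alpha_b\ge h}x_b .
$$
This substitution is invertible, and each $x_b$ is expressed by at most two variables $X_{i,h}$. Consider the system
$$
0\le X\le1,\qquad X_{i,0}=1,\qquad X_{i,h}\le X_{j,h'}\quad\text{whenever }i\le j\text{ and }h\ge h'.\tag{4}
$$
A schedule gives $X_{i,h}=1$ exactly when $t_i\ge h$, so it satisfies (4).

Conversely, for a binary solution set $t_j=\max\{h:X_{i,h}=1\text{ for some }i\le j\}$. These times form a schedule. By (4), we have $t_j\ge h'$ exactly when $X_{j,h'}=1$, for every $h'\in H_j$. Thus $t_j$ lies in the selected leg.

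For any solution of (4) and $\theta\in(0,1]$, rounding entries of at least $\theta$ to one and all others to zero preserves (4). The original solution is the average of these roundings over $\theta$. Hence (4) is ideal.

To shorten (4), take a balanced binary search tree on $[p]$. Let $S_m$ be the set of indices in the subtree rooted at $m$, and let $H^m=\bigcup_{i\in S_m}H_i$. Introduce variables $U_{m,h}$ for $h\in H^m$ and replace the last family in (4) by
$$
\begin{aligned}
U_{m,h}&\le U_{m,h'}&&\text{for consecutive }h'<h\text{ in }H^m,\\
X_{i,h}&\le U_{m,h}&&\text{for }i\in S_m,\ i\le m,\ h\in H_i,\\
U_{m,h}&\le X_{j,h}&&\text{for }j\in S_m,\ j\ge m,\ h\in H_j .
\end{aligned}\tag{5}
$$
For $i\le j$, their lowest common ancestor $m$ satisfies $i\le m\le j$. If $h\ge h'$, then (5) gives
$$
X_{i,h}\le U_{m,h}\le U_{m,h'}\le X_{j,h'} .
$$
Conversely, a solution of (4) extends to (5) by setting $U_{m,h}=\max\{X_{i,g}:i\le m,\ g\in H_i,\ g\ge h\}$, with value zero for an empty set. Both systems therefore describe the same vectors $X$. Each index belongs to at most $\lfloor\log_2p\rfloor+1$ subtrees, which gives the size bound.

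For the lower bound, use singleton intervals on the first and last arcs and one interval on every other arc. Then $N=p+2D$. An itinerary using shifted time $j$ on the first arc and $i$ on the last is realizable exactly when $j\le i$. At every interior terminal, $E_v=L_v=W_v$, so all cells there are singletons. The exact network thus has $D+1$ transport arcs for each flat arc, and Theorem 1 applies. □

For arbitrary routes, we start from Helber's program, which uses the networks of Corollary 1 and binary flow variables. For each commodity, write $x_a=\sum_{b\in B_a}x_b$, and let $\delta^-(v)$ and $\delta^+(v)$ denote its flat arcs entering and leaving $v$. Add a continuous variable $t_a$ for each $a\in\mathcal A^k$ and the constraints
$$
\sum_{b\in B_a}\alpha_bx_b\le t_a\le\sum_{b\in B_a}\beta_bx_b\qquad(a\in\mathcal A^k),\tag{6a}
$$
$$
\sum_{a\in\delta^-(v)}(t_a+\tau_ax_a)\le\sum_{a\in\delta^+(v)}t_a\qquad(v\in\mathcal V^k\setminus\{o,d\}),\tag{6b}
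$$
$$
\sum_{a\in\delta^+(v)}x_a\le1\quad(v\in\mathcal V^k),\qquad x_a=0\quad(a\in\delta^-(o)\cup\delta^+(d)).\tag{6c}
$$
We also include the standard linking inequalities $x_b^k\le y_b$, which all integer solutions satisfy. We call the result the *timed program*.

**Proposition 2.** *The timed program has optimal value $z_{\mathrm R}(\mathcal T)$. It has the same integer variables as Helber's program and is larger by at most a constant factor.*

*Proof.* Summing flow conservation over the copies of each terminal shows that $(x_a)$ is a unit $o$-$d$-flow. In an integer solution, (6c) makes its support a simple path together with node-disjoint cycles. By (6a), unused arcs have $t_a=0$. Summing (6b) around a cycle would show that its transit time is nonpositive, so there are no cycles. On the path, (6a) and (6b) express realizability.

Conversely, a simple realizable itinerary is a path in Helber's network, and its realizing times satisfy (6). Proposition 1 gives the optimal value. The additions have $O(N)$ nonzero coefficients for a commodity with $N$ legs. □

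### 4.5 Refining the Discretization

A relaxed solution with simple itineraries defines a *flat-solution*. It records the paths and, for each arc, which commodities share an interval. A *too-long path* consists of commodities $k_1,\dots,k_n$ and arcs $a_m=(v_m,v_{m+1})$, $m<n$, starting at $v_1=o^{k_1}$. The commodities $k_m$ and $k_{m+1}$, which may be equal, use $a_m$ in the same interval, and the times
$$
\theta_m=r^{k_1}+\sum_{j<m}\tau_{a_j}
$$
satisfy $\theta_n>\bar t_{k_nv_n}$. Shu et al. (2025) prove that a flat-solution can be scheduled with all its consolidations if and only if it has no too-long path.

Theorem 3 of Helber (2026) excludes such a flat-solution by cutting every $a_m$ at $\theta_m$. With realizable itineraries, it suffices to cut where the commodity changes.

**Proposition 3.** *Consider a too-long path of a flat-solution. If $\mathcal T'$ cuts $a_m$ at $\theta_m$ whenever $k_m\ne k_{m+1}$, then no collection of realizable itineraries for $\mathcal T'$ has this flat-solution.*

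*Proof.* Suppose that one does, and fix realizing times. Commodity $k_1$ leaves on $a_1$ no earlier than $\theta_1$. If $k_m$ leaves on $a_m$ no earlier than $\theta_m$, then so does $k_{m+1}$: either it is the same commodity, or their common interval does not cross the cut. Thus $k_{m+1}$ reaches $v_{m+1}$ no earlier than $\theta_{m+1}$. If $m+1<n$, its next arc is $a_{m+1}$, because its path is simple. By induction, $k_n$ reaches $v_n$ after $\bar t_{k_nv_n}$, a contradiction. □

This gives an exact algorithm. Solve the timed program and, if its flat-solution has a too-long path, add the cuts of Proposition 3. At least one cut is new, so the process is finite. The final flat-solution can be scheduled at cost at most $z_{\mathrm R}(\mathcal T)\le z^*$ and is optimal.

## 5 Comparison with Other Relaxations

Following Helber, we compare relaxations at the same bound and count transport arcs over all commodities. Let $S(\mathcal T)$ be this number for the exact networks. The example below borrows from Appendix F of Helber (2026) the use of unrelated commodities that inherit unnecessary time points.

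**Theorem 4.**

1. *For every instance and $\mathcal T$, there is a refinement $\mathcal T'$ with $z_{\mathrm P}(\mathcal T')\ge z_{\mathrm R}(\mathcal T)$ for which Helber's networks have at most $|\mathcal K|\,S(\mathcal T)$ transport arcs.*
2. *For every $n\ge1$, there is an instance with $4n$ commodities on fixed paths and a discretization with $z_{\mathrm R}(\mathcal T)=z^*$ and $S(\mathcal T)=9n$. Helber's relaxation needs at least $n^2$ transport arcs to attain $z^*$, whichever arc and node discretizations are used.*

*Proof.* For the first claim, consider each copy of a leg $b=(a,I)$ in an exact network, with head cell $J'$. If $\min J'-\tau_b>\alpha_b$, cut $a$ at $\min J'-\tau_b$. The first head cell of each leg contains $\alpha_b+\tau_b$ and produces no cut. If there are $N'$ legs over all commodities, we therefore add at most $S(\mathcal T)-N'$ cuts. Each creates at most one new leg per commodity, which proves the size bound.

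Let $b_1',\dots,b_m'$ be a pairwise consistent itinerary for $\mathcal T'$, and let $b_i$ be the leg of $\mathcal T$ containing $b_i'$. Set $e_0=r$ and $e_i=\alpha_{b_i'}+\tau_{b_i}$. In the exact network for $\mathcal T$, set $J_0=\langle r\rangle$ and $J_i=F_{b_i}(J_{i-1})$. We show by induction that $J_i\ne\infty$ and $\min J_i\le e_i$.

This holds for $i=0$. For $i\ge1$, we have $\min J_{i-1}\le e_{i-1}\le\beta_{b_i'}\le\beta_{b_i}$. Hence $J_i\ne\infty$, and
$$
\theta:=\min J_i-\tau_{b_i}\le\max\{\min J_{i-1},\alpha_{b_i}\}\le\beta_{b_i'} .
$$
Either $\theta\le\alpha_{b_i}$ or the arc is cut at $\theta$. In both cases $\theta\le\alpha_{b_i'}$, which completes the induction. By (C), $b_1,\dots,b_m$ is realizable. Merging intervals does not increase (1), so $z_{\mathrm R}(\mathcal T)\le z_{\mathrm P}(\mathcal T')$.

For the second claim, take a path $a_1,a_2,a_3$ with unit transit times, unit fixed costs, no flow costs, and capacities $2,1,2$. For each $i\in[n]$, introduce the following commodities.

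| Commodity | Arcs | Quantity | Release | Deadline |
|---|---|---|---|---|
| $k_i$ | $a_1,a_2,a_3$ | $1$ | $5i$ | $5i+4$ |
| $k_i^-$ | $a_1$ | $1$ | $5i+1$ | $5i+2$ |
| $k_i^+$ | $a_3$ | $1$ | $5i+2$ | $5i+3$ |
| $k_i^0$ | $a_2$ | $1/n$ | $1$ | $5n+5$ |

Dispatching each $k_i$ with $k_i^-$, and all $k_i^0$ together, costs $4n+1$.

Let $\mathcal T$ cut $a_1$ at $5i$ and $5i+1$, and $a_3$ at $5i+2$ and $5i+3$, for all $i$. On these arcs, commodities with different indices share no interval. A realizable itinerary of $k_i$ cannot join both $k_i^-$ and $k_i^+$, so these arcs need at least $3n$ vehicles. The quantity on $a_2$ needs another $n+1$. Thus $z_{\mathrm R}(\mathcal T)=z^*=4n+1$. Each $k_i$ has six transport arcs, as in the running example, and every other commodity has one.

Now suppose that a discretization does not cut $a_2$ at $5i+2$ for some $i$. Then $k_i$ has a pairwise consistent itinerary joining both $k_i^-$ and $k_i^+$. Using it in the solution above saves a vehicle, so Helber's bound is at most $4n$. A tight discretization therefore contains all $n$ of these cuts. Each commodity $k_i^0$ then has at least $n+1$ legs. □

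The timed program is not subject to the limit in Theorem 4. To state this generally, we use the term *network relaxation* for any model of the following kind:

- Each commodity selects a source-sink walk in a network, optionally subject to the travel-time inequality.
- Each transport arc copies a flat arc and is assigned to a capacity variable of that flat arc. Costs are computed as in (1), with these variables in place of the intervals.
- Every feasible solution has a relaxed counterpart with the same flat paths and no greater cost.

This includes the relaxations of Boland et al. (2017), Marshall et al. (2021), Van Dyk and Koenemann (2024), and Helber (2026), as well as our exact networks.

**Theorem 5.** *For every $n\ge1$, there is an instance with two commodities, an acyclic flat-network with $6n+1$ arcs, and $O(n)$-bit integer data with the following properties:*

1. *For a discretization with a single cut, the timed program has $O(n)$ variables and constraints, and already its linear relaxation has value $z^*$.*
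2. *Every network relaxation with integer optimal value $z^*$ has at least $2^n$ transport arcs.*

*Proof.* Let $M=2^n-1$ and $\omega_i=\omega_{n+i}=2^{i-1}$ for $i\in[n]$. For each stage $i\in[2n]$, join $v_{i-1}$ to $v_i$ in two ways. A *fast* arc has transit time $2$ and flow cost $\omega_i$. A *slow* path through a new terminal has transit times $1$ and $1+\omega_i$ and no flow cost. These arcs have no fixed cost. The final arc $a^*=(v_{2n},v_{2n+1})$ has transit time $1$, fixed cost $M$, and no flow cost. All capacities are $2$ and both quantities are $1$.

Set $t^*=1+4n+M$. Commodity $k_1$ travels from $v_0$ to $v_{2n+1}$, with release time $1$ and deadline $t^*+M+1$. Commodity $k_2$ uses only $a^*$, with release time $t^*$ and deadline $t^*+1$.

Let $Z\in[0,2M]$ be the total weight of the stages in which $k_1$ takes the slow path. Its flow cost is $2M-Z$, and it reaches $v_{2n}$ at the earliest at $t^*+Z-M$. Every path meets the deadline, but $k_1$ can join $k_2$ only if $Z\le M$. The cost is therefore at least $2M$ with or without consolidation. Consolidating with $Z=M$ attains this value, so $z^*=2M$.

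For the first claim, cut only $a^*$, at $t^*+1$. Consider a fractional solution of the timed program. Let $\xi$ be the flow of $k_1$ on the later leg of $a^*$, and define $Z$ by weighting each $\omega_i$ with the flow on its slow path. Summing (6b) over all interior terminals and using (6a) gives
$$
1+4n+Z\le t_{a^*}\le t^*+M\xi .
$$
Thus $Z\le M+M\xi$. The linking inequalities require at least one vehicle in the earlier interval and at least $\xi$ in the later one. The objective is therefore at least
$$
2M-Z+M(1+\xi)\ge2M .
$$
By Propositions 1 and 2, the optimal value is exactly $z^*$.

For the second claim, fix a network relaxation with value $2M$. For each $j\in[0,M]$, there is an optimal solution with slow weight $j$ in the first $n$ stages and $M-j$ in the others. Let $R_j$ be a relaxed counterpart, and mark the transport arc on which $k_1$ enters $v_n$.

Suppose that the marks for $i<j$ coincide. In $R_i$, replace the walk of $k_1$ up to the marked arc by the corresponding part of $R_j$. The fixed costs do not change, since only $a^*$ has any. The flow cost falls by $j-i$, and the new path satisfies the travel-time inequality. This gives a relaxed solution of cost below $2M$, a contradiction. So the $M+1=2^n$ marked arcs are distinct. □

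## 6 Conclusions and Future Work

The minimum strict node discretization is one case of a construction that works for every monotone, optimistic timing rule. The construction minimizes nodes and transport arcs among all networks with the same itineraries. For realizable itineraries, it gives the strongest bound available from restrictions on individual commodities. The same bound can be reached with a constant-factor extension of Helber's program, which on some instances is exponentially smaller than every tight network relaxation.

Theorem 1 concerns a fixed arc discretization and a fixed set of itineraries, including non-simple ones. A smaller network may still give the same optimal value for particular costs. It also remains open whether the logarithmic factor in Theorem 3 is necessary. Finally, experiments are needed to determine when the stronger bound repays its cost. Since timing rules can be chosen separately for each commodity, one could strengthen only those whose relaxed itineraries fail to be realizable.
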